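# Universal limits of descending sparse-regression algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the landscape on which descending algorithms for noisy compressed sensing operate, for Gaussian systems in the linear regime. Under an assumed duality framework, Stojnic characterized the $\ell_0$ maximum-likelihood (ML) objective at a fixed overlap with the signal. He then located numerically the descending phase transition (dPT), below which a second local minimum obstructs descent. We prove, without that assumption, that descent is obstructed *whenever Bayes-optimal approximate message passing (AMP) fails*. The $\ell_0$ objective has a well of non-vanishing width and depth in which every point has, up to an arbitrarily small loss, at least the AMP error. The dPT is therefore never below the explicit AMP threshold. No redesign of the objective through a penalty avoids this. The same slab confines a local minimum, up to a vanishing error in the objective, for every symmetric penalty with bounded domain, and the barrier is strict for every sparse one. For Gaussian signals this separates ML decoding from descent at every sparsity ratio. For binary signals the bound is asymptotically exact, over all penalties, in the sparse limit. The barrier persists at every positive temperature.

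**Index Terms: Compressed sensing; Sparse regression; $\ell_0$ norm; Descending algorithms; Message passing.**

## 1 Introduction

A sparse signal can be stably recovered by $\ell_0$ ML decoding as soon as the measurements outnumber its nonzero entries by a constant factor. Known fast methods need more. One proposed explanation is geometric: the objective has a second minimum, far from the signal, which an algorithm that only moves downhill cannot leave.

Stojnic [1] made this explanation quantitative. His Theorem 2 expresses the optimal objective at a prescribed overlap through fully lifted random duality theory (Fl RDT). He obtains the dPT by finding where the resulting curve acquires a second local minimum. The theorem assumes the "complete sfl RDT frame", and the second minimum is found numerically, at low lifting levels and for particular signals. He also observes that, for a Gaussian signal of sparsity ratio $0.4$, the dPT is close to the Bayesian AMP threshold $0.59$.

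Two questions follow.

- Can the second minimum be proved to exist in an explicit region of parameters?
- Is the agreement with AMP accidental, or could a better objective let descent go further?

We show that the AMP threshold is a bound for all penalized least-squares objectives at once. The main step is to change the overlap. Instead of the overlap with the signal, we constrain the overlap with the part of the signal that AMP does not find. As a function of this variable, the optimal objective always has a local minimum at zero.

## 2 Sparse regression setup

We observe
$$y=A\bar x+\sigma v,\qquad \frac mn\to\alpha>0,\qquad \frac kn\to\beta\in(0,1). \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ and $v\in\mathbb R^m$ have independent standard normal entries, $\sigma>0$, and $\bar x$ is a deterministic $k$-sparse unit vector. Writing $|\cdot|$ for the Euclidean norm, put
$$H(x)=\frac{|y-Ax|^2}{n},\qquad \xi_1(c_1,r_1)=\frac1\sigma\min\left\{\sqrt{H(x)}:\ \|x\|_0\le k,\ \bar x\cdot x=c_1,\ |x|=r_1\right\}. \tag{2}$$
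The $\ell_0$ ML decoder minimizes $H$ over $k$-sparse vectors, and $\xi_1$ is the finite-$n$ form of the function in [1, Theorem 2]. The RMSE of $x$ is $|x-\bar x|/\sigma$.

We make one assumption on the signal.

**(S)** The empirical law of the $2n$ numbers $\pm\sqrt n\,\bar x_i$ converges weakly to a sub-Gaussian law $\pi$ of variance one. For independent $X\sim\pi$ and $Z\sim N(0,1)$, the variance $\operatorname{Var}(X\mid\sqrt sX+Z)$ is bounded, uniformly for $s$ in compact subsets of $(0,\infty)$.

The condition on $\pi$ holds for every bounded law, including the binary signals of [1]. It also holds for the Gaussian signals of [1], where $\pi=(1-\beta)\delta_0+\beta N(0,1/\beta)$.

A *penalty* is a lower semicontinuous function $\rho:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose domain $\{\rho<\infty\}$ is nonempty and lies in the ball of a fixed radius $R$. It may depend on $n$. It may also be random, if it is independent of everything else. We call it

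- *symmetric* if its law is invariant under signed permutations of the coordinates;
- *sparse* if its domain consists of $\beta'n$-sparse vectors, for a fixed $\beta'<\alpha$.

We write $H_\rho=H+\rho$. Constraints are penalties with values $0$ and $+\infty$.

### 2.1 Relation to message passing

Let $\operatorname{mmse}(s)=\mathbb E\operatorname{Var}(X\mid\sqrt sX+Z)$ and
$$s_\star=\inf\{s>0:\ s(\sigma^2+\operatorname{mmse}(s))>\alpha\},\qquad D_\star=\operatorname{mmse}(s_\star),\qquad \alpha_\star=\sup_{s>0}s\operatorname{mmse}(s). \tag{3}$$
Bayes-optimal AMP follows the recursion $s\mapsto\alpha/(\sigma^2+\operatorname{mmse}(s))$, started at zero [4, 5]. Its limiting squared error is $D_\star$, unless the first fixed point is a tangency.

The number $\alpha_\star$ is its phase transition. If $\alpha>\alpha_\star$, then $D_\star\le\alpha_\star\sigma^2/(\alpha-\alpha_\star)$. If $\alpha<\alpha_\star$, choose $s$ with $s\operatorname{mmse}(s)>\alpha$. Then
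$$D_\star\ge D_0:=\operatorname{mmse}(s)>0\qquad\text{for every }\sigma>0. \tag{4}$$

### 2.2 Prior work

***(i) Limits of convex and first order methods.*** Celentano and Montanari [6] proved that symmetric convex penalties, under a width condition, cannot beat the AMP error. The same holds for first order methods with a bounded number of iterations [7, 8]. For spiked matrices it holds for low-degree polynomials [9]. These results do not describe a non-convex landscape, or descent of unlimited duration.

***(ii) Rigorous barriers.*** Gamarnik and Zadik [10] proved an overlap gap for binary signals, and Chen, Sheehan and Zadik [11] derived lower bounds for Markov chains. Both works treat sublinear sparsity and locate the threshold up to constants. For Gaussian additive models, [12, 13] relate Franz–Parisi criteria to low-degree bounds, and [12] deduces free energy barriers.

***(iii) Predictions in the linear regime.*** Besides [1], there are replica analyses of $\ell_0$ recovery in [14, 15]. Barbier et al. [15] find a threshold close to the Bayesian one, and ask for a connection between the hard phase and the overlap gap property. For matrix estimation, Antenucci et al. [16] predicted that accounting for glassy states does not improve on AMP.

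***(iv) Tools.*** We use Gaussian conditioning [4, 17], in an orthogonalized form close to [8]. Applying a Gaussian comparison after conditioning on AMP is an idea of Celentano [18]. The conditioned second moment for spiked Wishart matrices follows Perry et al. [19]. The Hermite bound for Gaussian mixtures with matching moments is classical; see [20].

### 2.3 Our contributions

- **A local minimum for every penalty (Theorem 2).** There is a slab $\{|w\cdot x|\le t_0\}$, all of whose points have squared error at least $D_\star-\eta$, and a point $x_0$ near its central hyperplane, such that
$$H_\rho(x)\ge H_\rho(x_0)+\kappa\,(w\cdot x)^2-\varepsilon\qquad\text{throughout the slab}.$$
The slab does not depend on $\rho$, the constants $t_0,\kappa$ do not depend on $\varepsilon$, and $\kappa>0$ for sparse penalties. No convexity, smoothness or separability is assumed.
- **The curve of [1] (Theorem 3).** Under an explicit scalar condition and at small noise, $c_1\mapsto\xi_1(c_1,1)$ itself has two local minima.
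- **An unconditional bound on the dPT (Corollary 1).** For $\beta<\alpha<\alpha_\star$, ML decoding has bounded RMSE as $\sigma\to0$, whereas descent can be trapped at RMSE of order $1/\sigma$. This remains true if each step exchanges a small linear number of support elements and refits all coefficients.
- **All temperatures (Corollary 2).** The same slab is an exponential bottleneck for the associated Gibbs measures.

As in [1], the dPT is the boundary of the region in which *every* descending algorithm succeeds, so failure refers to a worst-case start. We do not prove the Fl RDT formula, and we do not claim that $\ell_0$ descent succeeds for all $\alpha>\alpha_\star$. Section 4.3 discusses sharpness.

### 2.4 Technical preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. The constant $c>0$ may depend on fixed parameters and tolerances, but never on the penalty. We write $U\approx U'$ if $|U-U'|\le\varepsilon$ w.o.p. for each fixed $\varepsilon>0$. All Gaussian matrices below have operator norm at most $C\sqrt n$ w.o.p., and minimizers are chosen measurably.

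**Lemma 1.** *For $\beta'<\alpha$ there is $\omega_0>0$ with the following property. Given at most $2^n$ subspaces of $\mathbb R^{n+1}$ of dimension at most $\beta'n+1$, a standard Gaussian $m\times(n+1)$ matrix $\Gamma$ satisfies $|\Gamma e|\ge\omega_0\sqrt n\,|e|$ on their union w.o.p.*

*Proof.* The unit sphere of each subspace has an $(\omega_0/C)$-net with at most $(3C/\omega_0)^{\beta'n+1}$ points. For a unit vector $e$, we have $\mathbb P(|\Gamma e|\le2\omega_0\sqrt n)\le(C'\omega_0)^m$. For small $\omega_0$ the union bound is exponentially small. The operator norm bound extends the estimate from the nets. ∎

If $\beta<\alpha$, taking $e=(\bar x-x,\sigma)$ gives w.o.p.
$$H(x)\ge\omega_0^2\,|x-\bar x|^2\qquad\text{for all $k$-sparse }x. \tag{5}$$
Since $H(\bar x)\approx\alpha\sigma^2$, we recover the standard fact that the RMSE of ML decoding is bounded independently of $\sigma$.

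**Passing to an iid signal.** Let $\bar x'=(X_1,\dots,X_n)/\sqrt n$ with independent $X_i\sim\pi$. Match the coordinates of $\bar x$ and $\bar x'$ by magnitude and then by sign. Both empirical laws of magnitudes converge weakly and in second moment, the random one w.o.p. Hence we obtain a signed permutation $\Pi$ with $|\Pi\bar x-\bar x'|\approx0$.

Let $A'$ be an independent standard Gaussian matrix and put $A=A'\Pi$, which is again standard Gaussian. If $H'$ is the objective built from $(A',\bar x',v)$, then
$$\sup_{|x|\le R}|H(x)-H'(\Pi x)|\approx0. \tag{6}$$
For symmetric penalties we may therefore work with the iid signal.

**The scalar channel.** The function $\operatorname{mmse}$ is continuously differentiable on $(0,\infty)$, and $\operatorname{mmse}'(s)=-\mathbb E[\operatorname{Var}(X\mid\sqrt sX+Z)^2]$ [21].

Suppose an iid signal $\bar x$ is observed through $\sqrt sX_i+Z_i$. Let $\hat x$ be its posterior mean and $u=\bar x-\hat x$. Given the observations, the variables $\sqrt n\,u_i$ are independent and centered. The second derivative of their log-moment generating function is again a posterior variance. By (S) they are therefore $K$-sub-Gaussian, meaning $\mathbb Ee^{\lambda\sqrt nu_i}\le e^{K\lambda^2/2}$.

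Denote their variances by $\nu_i$, and put $\bar\nu=\frac1n\sum\nu_i$ and $V=\frac1n\sum\nu_i^2$. Bernstein's inequality gives, uniformly for $s$ in compact subsets of $(0,\infty)$,
$$|u|^2\approx\bar\nu\approx\operatorname{mmse}(s),\qquad V\approx-\operatorname{mmse}'(s),\qquad|\hat x|^2\approx1-\operatorname{mmse}(s),\qquad|P_Qu|\approx0. \tag{7}$$
Here $P_Q$ projects onto any subspace $Q$ of bounded dimension determined by the observations and independent randomness.

## 3 Utilization of spiked Gaussian processes

This section concerns generic sets. Let $z\in\mathbb R^m$ and $G\in\mathbb R^{m\times n}$ be independent and standard Gaussian. Let $p$ be a deterministic penalty with domain $\mathcal X$. For an *amplitude* $b\in\mathbb R$ put
$$F_b(x)=p(x)+\frac{|bz+Gx|^2}{n},\qquad M(b)=\mathbb E\min_xF_b(x).$$
We may assume $\min p=0$. For bounded $b$, the variable $\sqrt{\min F_b}$ has bounded mean and is $C/\sqrt n$-Lipschitz in $(z,G)$. Thus $\min F_b\approx M(b)$. Moreover, $M$ is Lipschitz on bounded intervals, uniformly in $p$.

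For $\theta|u|^2\le1$ let $S_\theta(u)=(I-\theta uu^T)^{1/2}$. On the hyperplane $\{u\cdot x=t\}$,
$$\Big(\sqrt{b^2+\theta t^2}\,z+GS_\theta(u)x\Big)_x\ \overset{d}{=}\ \big(bz+Gx\big)_x, \tag{8}$$
because both processes have independent rows with covariance $b^2+x\cdot x'$.

We apply (8) to thick slices $\{|u\cdot x-t|\le\Delta\}$, with $|u|$ bounded below. Project each point onto the hyperplane and keep its value of $p$. This changes either objective by $O(\Delta)$ w.o.p. A finite grid of small mesh $\Delta$ then covers all bounded values of $t$ and $b$. We refer to this argument as *slicing*.

***(i) Handling the amplitude.*** A larger amplitude strictly increases the optimum.

**Lemma 2.** *Let $1/K\le a\le b\le K$ and $\omega=\mathbb E\inf_{x\in\mathcal X}|az+Gx|/\sqrt n$. Then*
$$M(b)\ge M(a)+c\,\omega^2(b^2-a^2)-o(1),$$
*where $c>0$ depends only on $\alpha,R,K$, and the error is uniform in $p,a,b$.*

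*Proof.* Put $\hat z=z/|z|$ and $\tau=a/b$. Let $B$ be a standard Gaussian matrix with its columns projected onto $z^\perp$, and let $h_1,h_2$ be independent standard Gaussian vectors. Define
$$G_1=B+\hat zh_1^T,\qquad G=B+\hat z\big(\tau h_1+\sqrt{1-\tau^2}\,h_2\big)^T,\qquad h=\sqrt{1-\tau^2}\,h_1-\tau h_2.$$
Both matrices are standard Gaussian and independent of $z$. The vector $h$ is standard Gaussian and independent of $(z,G)$.

Let $x^*$ minimize $p(x)+|bz+G_1x|^2/n$, and set $\lambda=(b|z|+h_1\cdot x^*)/\sqrt n$. Since $h_2$ is independent of $(x^*,\lambda)$,
$$\mathbb EF_a(x^*)=M(b)-(1-\tau^2)\mathbb E\lambda^2+o(1),\qquad \frac{h\cdot x^*}{\sqrt n}=\sqrt{1-\tau^2}\,\lambda-\sqrt{\alpha(b^2-a^2)}+o_{L^2}(1). \tag{9}$$

Write $\Gamma=[z,G]$, $e_x=(a,x)$ and $N=\inf_{\mathcal X}|\Gamma e_x|/\sqrt n$. Let $\Gamma'$ be an independent copy of $\Gamma$. For $\delta>0$, the matrix $\Gamma+\delta\Gamma'$ has the law of $\sqrt{1+\delta^2}\,\Gamma$. Hence
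$$M(a)\le\mathbb E\min_x\big[F_a(x)+2\delta Z_x\big]+C\delta^2,\qquad Z_x=\frac{(\Gamma e_x)^T\Gamma'e_x}{n}.$$
Given $\Gamma$, the standard deviation of $Z_x-Z_{x'}$ is
$$\frac{|\Gamma e_x\otimes e_x-\Gamma e_{x'}\otimes e_{x'}|}{n}\ge\frac{|\Gamma e_x|}{n}\operatorname{dist}(e_x,\mathbb Re_{x'})\ge\frac{\gamma N|x-x'|}{\sqrt n},\qquad\gamma=\frac a{\sqrt{a^2+R^2}}.$$

The Sudakov–Fernique inequality [22, Theorem 2.2.3] says that, of two Gaussian processes with the same mean function, the one with larger increments has the smaller expected minimum. We may thus replace $Z_x$ by $\gamma N\,h\cdot x/\sqrt n$, and then evaluate at $x^*$. Use (9) and
$$2\delta\gamma N\sqrt{1-\tau^2}\,\lambda-(1-\tau^2)\lambda^2\le\delta^2N^2.$$
This gives
$$M(a)\le M(b)-2\delta\gamma\omega\sqrt{\alpha(b^2-a^2)}+C'\delta^2+o(1).$$
Optimizing over $\delta$ finishes the proof. ∎

***(ii) Handling a Gaussian spike.*** Fix $\theta'>0$ and variances $\nu_i\in[0,K]$ such that
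$$\bar\nu\ge\frac1K,\qquad\theta'\bar\nu\le1-\frac1K,\qquad\frac mn\,\theta'^2V\le1. \tag{10}$$
Order the $\nu_i$ monotonically. Let $g_i=\sqrt{\nu_i/n}\,\zeta_i$, where the $\zeta_i$ are independent standard normals, independent of $(z,G)$. Call $g$ *typical* if $|\sum_{i\le j}(\zeta_i^2-1)|\le n^{2/3}$ for all $j$. By Kolmogorov's inequality this has probability tending to one. For typical $g$, summation by parts gives $|g|^2=\bar\nu+o(1)$.

**Lemma 3.** *Fix $b_0,\varepsilon>0$. Outside an event of exponentially small probability, if $g$ is typical then*
$$F_b(x)\ge M\Big(\sqrt{b^2+\theta'(g\cdot x)^2}\Big)-\varepsilon\qquad\text{for all }x\in\mathcal X,\ |b|\le b_0.$$

*Proof.* Let $L_g$ be the density of $GS_{\theta'}(g)$ with respect to the law of $G$, and put $L=\mathbb E_g[L_g;\ g\text{ typical}]$. A Gaussian integral gives, for an independent copy $g'$,
$$\mathbb EL^2=\mathbb E\big[(1-\theta'^2(g\cdot g')^2)^{-m/2};\ g,g'\text{ typical}\big]. \tag{11}$$
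We show that this is at most $e^{o(n)}$.

Fix $0<r\le\bar\nu-n^{-1/6}$. Define $\tau_i\in[0,1)$ by $\tau_i/(1-\tau_i^2)=\lambda\nu_i$, with $\lambda$ chosen so that $\frac1n\sum\nu_i\tau_i=r$. Since $\nu_i(1-\tau_i)\le1/\lambda$, we have $\lambda\le n^{1/6}$. The variable
$$W=\lambda\sum_i\nu_i\Big(\zeta_i\zeta_i'-\frac{\tau_i}2(\zeta_i^2+\zeta_i'^2)\Big)$$
satisfies $\mathbb Ee^W=\prod_i(1-\tau_i^2)^{1/2}$. If $g,g'$ are typical and $g\cdot g'\ge r$, then $W\ge-Cn^{5/6}$. This follows by summation by parts, because $\nu_i\tau_i$ is monotone in $i$.

For each integer $j\ge1$, the inequalities of Jensen and Cauchy–Schwarz give
$$r^{2j}\le\bar\nu^{2j-2}\Big(\frac1n\sum_i\nu_i\tau_i^j\Big)^2\le\bar\nu^{2j-2}\,V\,\frac1n\sum_i\tau_i^{2j}.$$
By (10), $m(\theta'r)^{2j}\le\sum_i\tau_i^{2j}$. Dividing by $j$ and summing yields $\prod_i(1-\tau_i^2)\le(1-\theta'^2r^2)^m$. Consequently
$$\mathbb P(|g\cdot g'|\ge r;\ g,g'\text{ typical})\le2e^{Cn^{5/6}}(1-\theta'^2r^2)^{m/2}.$$
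In (11), $|g\cdot g'|\le\bar\nu+o(1)$. Split this range into intervals of length at most $1/n$ and one final interval of length $o(1)$. As $\theta'\bar\nu\le1-1/K$, we obtain $\mathbb EL^2\le e^{o(n)}$.

By Cauchy–Schwarz, an exponentially unlikely event for $(z,G)$ is also exponentially unlikely for $(z,GS_{\theta'}(g))$ with $g$ typical. So for each fixed $\tilde b$, outside such an event,
$$\min_x\big[p(x)+|\tilde bz+GS_{\theta'}(g)x|^2/n\big]\ge M(\tilde b)-\varepsilon/2.$$
Take $\tilde b^2=b^2+\theta't^2$ and slice, conditionally on $g$. ∎

***(iii) Handling a general spike.*** For a non-Gaussian spike the second moment can be exponentially large, and the global minimizer can be correlated with the spike. A local statement survives. On a slice of small overlap $t$, the constraint can be moved into a single Gaussian row. There the spike may be replaced by a Gaussian one at a cost of order $|t|^3$, while the gain is of order $t^2$.

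**Theorem 1.** *Fix $\alpha,a,R,K>0$ and $0<\theta<\theta'$. Let $u$ be independent of $(z,G)$. Suppose the $\sqrt n\,u_i$ are independent, centered and $K$-sub-Gaussian, with variances $\nu_i$ satisfying (10). Put*
$$F^u(x)=p(x)+\frac{|az+GS_\theta(u)x|^2}{n},$$
*and let $\omega$ be as in Lemma 2. There are $t_1,c>0$, depending only on the fixed constants, such that for every $\varepsilon>0$, w.o.p.:*

*(a) $F^u(x)\ge M(a)+c\,\omega^2(u\cdot x)^2-\varepsilon$ whenever $|u\cdot x|\le t_1$;*

*(b) some $x$ with $|u\cdot x|\le\varepsilon$ has $F^u(x)\le M(a)+\varepsilon$.*

*Proof.* Since $|u|^2\approx\bar\nu$, the matrix $S_\theta(u)$ is defined w.o.p. A minimizer $x^*$ of $F_a$ is independent of $u$. Thus $u\cdot x^*\approx0$ and $S_\theta(u)x^*\approx x^*$, which proves (b).

For (a), we slice with a grid that avoids zero. Fix a grid point $0<|t|\le t_1$, where $\theta t_1^2\le a^2/2$, and put
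$$a_t=\sqrt{a^2-\theta t^2},\qquad\gamma=\frac{\theta't}{a_t},\qquad G'=G-\gamma zu^T,\qquad G''=G-\gamma zg^T,$$
with $g$ as in Lemma 3. By (8) it suffices to bound $F_{a_t}$ from below on the slice. When $u\cdot x=t$ we have $a_tz+Gx=(a_t+\gamma t)z+G'x$. It is therefore enough to prove that w.o.p.
$$p(x)+\frac{|(a_t+\gamma t)z+G'x|^2}{n}\ge M(a)+c\,\omega^2t^2-\frac\varepsilon2\qquad\text{for all }x\in\mathcal X. \tag{12}$$

*Step 1: the bound for $G''$.* Let $|e|\le C_1|t|^3$, where $C_1$ is specified in Step 2. Writing $t'=g\cdot x$,
$$(a_t+\gamma t+e)z+G''x=(a_t+\gamma t+e-\gamma t')z+Gx.$$
For every $t'$,
$$(a_t+\gamma t+e-\gamma t')^2+\theta't'^2\ge\frac{(a_t+\gamma t+e)^2}{1+\gamma^2/\theta'}\ge a_t^2+\theta't^2-C|e|\ge a^2+\frac{\theta'-\theta}2\,t^2, \tag{13}$$
provided $t_1$ is small in terms of $C_1$. The middle step uses $a_t+\gamma t=a_t(1+\gamma^2/\theta')$.

By Lemmas 3 and 2, (12) holds with $G''$ in place of $G'$ and with amplitude $a_t+\gamma t+e$, simultaneously for all $|e|\le C_1|t|^3$. This is valid whenever $g$ is typical, outside an exponentially unlikely event.

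*Step 2: from $G''$ to $G'$.* Write $G=B+\hat zh^T$ with $B^Tz=0$, and condition on $(z,B)$. We may assume $\alpha n/2\le|z|^2\le2\alpha n$. The matrices $G'$ and $G''$ arise by replacing the standard Gaussian vector $h$ by
$$h'=h-\gamma|z|u\qquad\text{and}\qquad h''=h-\gamma|z|g.$$
Let $\mathcal G$ be the set of values of this vector for which the conclusion of Step 1 holds. By Markov's inequality, $\mathbb P(h''\in\mathcal G\mid z,B)\ge1/2$ w.o.p.

Put $\varsigma=\gamma|z|/\sqrt n=O(t)$, and take $t_1$ so small that $\varsigma^2K\le1$. The coordinates of $h''$ are independent Gaussians with variances in $[1,2]$. Gaussian concentration gives
$$\mathbb P(\operatorname{dist}(h'',\mathcal G)>r\mid z,B)\le e^{-r^2/4}.$$

The density of $h_i''$ is at least $2^{-1/2}$ times the standard normal density. Expanding the densities of $h_i'$ and $h_i''$ in Hermite polynomials gives
$$\chi^2(h_i'\,\|\,h_i'')\le\sqrt2\sum_{j\ge3}\frac{\varsigma^{2j}}{j!}\Big(\mathbb E(\sqrt nu_i)^j-\mathbb E(\sqrt ng_i)^j\Big)^2\le Ct^6.$$
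Here the first two moments agree, the $j$th moments are at most $(CKj)^{j/2}$ in absolute value, and $t_1$ is small. The coordinates are independent, so Cauchy–Schwarz gives
$$\mathbb P(\operatorname{dist}(h',\mathcal G)>r\mid z,B)\le\exp(Ct^6n/2-r^2/8).$$
This is exponentially small for $r=C_2|t|^3\sqrt n$ with $C_2$ large.

Changing $h'$ by a vector of norm at most $2r$ changes $G'x$ by $ez$, where $|e|\le2rR/|z|\le C_1|t|^3$. This defines $C_1$, independently of $t$ and $\varepsilon$. Step 1 allows every such $e$, so (12) follows. ∎

## 4 Concrete implementation

We now reduce the regression objective to the form in Theorem 1. Until the end of the proof of Theorem 2, the signal $\bar x$ is iid. Fix $\eta>0$.

***(i) Handling the noise.*** Put $\varphi(s)=\alpha/s-\operatorname{mmse}(s)$. By (3) there is $s^\circ$ with $\varphi(s^\circ)<\sigma^2$ and $\operatorname{mmse}(s^\circ)>D_\star-\eta/2$. By Sard's theorem, $\varphi$ has a regular value $\sigma_0^2$ strictly between $\max(\varphi(s^\circ),0)$ and $\sigma^2$.

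Let $\hat s$ be the smallest solution of $\varphi(s)=\sigma_0^2$. Since $\varphi(0+)=\infty$, we have $\hat s<s^\circ$ and $\varphi'(\hat s)<0$. With $D=\operatorname{mmse}(\hat s)$ and $\theta=1/(\sigma_0^2+D)=\hat s/\alpha$, it follows that
$$D>D_\star-\eta/2,\qquad\theta D<1,\qquad\alpha\theta^2\,|\operatorname{mmse}'(\hat s)|<1. \tag{14}$$
Fix $\theta'>\theta$ for which the last two inequalities remain true. The sequence
$$\bar s_{-1}=0,\qquad\bar s_{j}=\alpha/(\sigma_0^2+\operatorname{mmse}(\bar s_{j-1}))$$
increases to $\hat s$.

Split the noise into independent parts:
$$y=y_0+az_0,\qquad y_0=A\bar x+\sigma_0v_0,\qquad a^2=\sigma^2-\sigma_0^2.$$
Only $y_0$ is used in the next step. The vector $z_0$ will supply the amplitude in Theorem 1.

***(ii) Handling the system matrix.*** Fix an integer $T\ge1$. We construct increasing subspaces $Q_j\subset\mathbb R^n$ and $L_j\subset\mathbb R^m$, starting from $Q_0=\{0\}$ and $L_{-1}=\{0\}$. Let $q_0=0$, and for $j\ge1$ let $q_j$ be a unit vector spanning $Q_j\ominus Q_{j-1}$. Put
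$$w_j=P_{Q_j}^\perp\bar x,\qquad d_j=\sigma_0^2+|w_j|^2,\qquad\Sigma_j=P_{Q_j}^\perp-\frac{w_jw_j^T}{d_j}.$$
Step $j=0,\dots,T$ has three parts.

1. Let $f_0=y_0$, and $f_j=P_{L_{j-1}}^\perp Aq_j$ for $j\ge1$. Set $L_j=L_{j-1}+\mathbb Rf_j$ and $h_j=P_{Q_j}^\perp A^Tf_j/|f_j|$.

2. Let $\gamma_0=d_0$ and $\mu_0=|f_0|/d_0$. For $j\ge1$ let $\gamma_j=d_j/d_{j-1}$ and $\mu_j=-|f_j|(\bar x\cdot q_j)/d_j$. Round $\gamma_j$ up to an integer power $\tilde\gamma_j$ of $e^{1/m}$, and round $\mu_j$ to a nearest integer $\tilde\mu_j$. With a fresh standard Gaussian vector $g_j$, set $Y_j=h_j+P_{Q_j}(\tilde\mu_j\bar x+g_j)$.

3. Set $s_j=\frac1n\sum_{i\le j}\tilde\mu_i^2$. Let $\hat x_j$ be the posterior mean that $\bar x$ would have if the $\tilde\mu_i$ were constants and each $Y_i$, $i\le j$, were $\tilde\mu_i\bar x$ plus independent standard noise. By a fixed rule, choose a $(j+1)$-dimensional space $Q_{j+1}$ containing $Q_j$ and $\hat x_j$.

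The *label* is $\iota=(\tilde\gamma_j,\tilde\mu_j)_{j\le T}$. The *transcript* consists of the label and $(f_j,Y_j)_{j\le T}$.

Conditionally on $\bar x$ and on everything generated earlier,
$$f_j\sim N(0,\gamma_jP_{L_{j-1}}^\perp),\qquad h_j\sim N(\mu_jw_j,\Sigma_j). \tag{15}$$
After step $j$, the rows of $A$ along an orthonormal basis of $L_j^\perp$ are conditionally independent $N(0,\Sigma_j)$ vectors.

Both claims follow by induction. For $j=0$, regress each row of $A$ on its entry of $y_0$. For $j\ge1$, regress each remaining row on its inner product with $q_j$. That inner product has variance $q_j^T\Sigma_{j-1}q_j=d_j/d_{j-1}$. The regression coefficient on $Q_j^\perp$ is $-w_j(\bar x\cdot q_j)/d_j$, and the residual covariance is $\Sigma_j$.

Write $Q,L,w,d$ for the objects at step $T$. Since $y_0\in L$,
$$H(x)=\frac{|P_L(y-Ax)|^2}{n}+\frac{|az+GS_{1/d}(w)P_Q^\perp x|^2}{n}. \tag{16}$$
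Here $z$ and $G$ are standard Gaussian with $m-T-1$ rows. They are independent of each other and of $\bar x$, the transcript and $P_Lz_0$. Moreover,
$$A^Tf_j/|f_j|=P_{Q_j}^\perp Y_j+|f_j|q_j.$$
So the first term of (16), as a function of $x$, is determined by the transcript and $P_Lz_0$.

***(iii) Handling the signal.*** With the convention $1/d_{-1}=0$,
$$\mu_j^2=\frac{|f_j|^2}{\gamma_j}\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big),\qquad\frac{|f_j|^2}{\gamma_j}\sim\chi^2_{m-j}.$$
Summing over the steps gives
$$s_j\approx\alpha/d_j. \tag{17}$$
Since $|\bar x|^2\le2$ w.o.p., all $s_j$ and $\tilde\gamma_j$ lie w.o.p. in a compact subinterval of $(0,\infty)$ that does not depend on $T$. Only $n^{O(T)}$ labels have this property.

For each such label define a reference law $\mathbb P_\iota$. Under it, $\bar x$ is iid and the label is fixed. We draw $f_j\sim N(0,\tilde\gamma_jP^\perp_{L_{j-1}})$ and $Y_j\sim N(\tilde\mu_j\bar x,I)$. The subspaces follow the same rules, and $z_0,G$ remain independent standard Gaussians.

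Compare the true conditional densities with the reference ones, on the event that the label is $\iota$. For $f_j$ their ratio is at most $(\tilde\gamma_j/\gamma_j)^{m/2}\le e^{1/2}$. For $Y_j$ the two laws differ only along $w_j$, where they are $N(\mu_j|w_j|,\sigma_0^2/d_j)$ and $N(\tilde\mu_j|w_j|,1)$. The ratio of these densities is at most
$$\frac{\sqrt{d_j}}{\sigma_0}\exp\big(d_j(\mu_j-\tilde\mu_j)^2/2\big).$$
Hence, for every event $E$ determined by $\bar x$, the transcript, $z_0$ and $G$,
$$\mathbb P(E,\ \text{label}=\iota,\ |\bar x|^2\le2)\le C^{T+1}\,\mathbb P_\iota(E). \tag{18}$$
Statements that hold w.o.p. under the reference laws, uniformly in the label, therefore hold w.o.p. under $\mathbb P$.

Under $\mathbb P_\iota$, the posterior of $\bar x$ after step $j$ is exactly that of the scalar channel with parameter $s_j$. Put $u_j=\bar x-\hat x_j$. Since $\hat x_j\in Q_{j+1}$, we have $w_{j+1}=P^\perp_{Q_{j+1}}u_j$. By (7) and (18), under $\mathbb P$,
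$$w_{j+1}\approx u_j,\qquad|w_{j+1}|^2\approx\operatorname{mmse}(s_j).$$
Together with (17) and $|w_0|^2\approx1$, induction gives $s_j\approx\bar s_j$. Also $|w_T-w_{T+1}|^2=|w_T|^2-|w_{T+1}|^2$. Thus there are numbers $\varepsilon_T\to0$ such that, for each fixed $T$, w.o.p.
$$|s_T-\hat s|+\big||w|^2-D\big|+|w-u_T|\le\varepsilon_T. \tag{19}$$

We can now state the main result.

**Theorem 2.** *Assume (1) and (S), and fix $R,\eta>0$. There is $t_0>0$, depending only on $\pi,\alpha,\sigma,R,\eta$, with the following property. For every $\varepsilon>0$ there is a random vector $w$, constructed from $(A,\bar x,v)$ and auxiliary randomness, such that for every symmetric penalty $\rho$, w.o.p.:*

*(a) $|w|\le2$, and every $x$ with $|w\cdot x|\le t_0$ satisfies $|x-\bar x|^2\ge D_\star-\eta$;*

*(b) there is $x_0$ in the domain of $\rho$ with $|w\cdot x_0|\le\varepsilon$ and*
$$H_\rho(x)\ge H_\rho(x_0)+\kappa\,(w\cdot x)^2-\varepsilon\qquad\text{whenever }|w\cdot x|\le t_0. \tag{20}$$

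*In general $\kappa=0$. For sparse penalties one can take $\kappa>0$, depending only on $\pi,\alpha,\sigma,R,\eta,\beta'$. For an iid signal, symmetry of $\rho$ is not needed.*

*Proof.* Consider first the iid signal, and condition on $\rho$. Take $T$ large, and fix a label with $|s_T-\hat s|\le\varepsilon_T$. Under $\mathbb P_\iota$, condition on the transcript and $P_Lz_0$. Then
$$p(\tilde x)=\min\big\{\rho(x)+|P_L(y-Ax)|^2/n:\ P_Q^\perp x=\tilde x\big\}$$
is a deterministic penalty.

The vector $u=u_T$ has independent centered sub-Gaussian coordinates and is independent of $(z,G)$. By (7) and (14), its variances satisfy (10) w.o.p., with a constant $K$ independent of $T$. Theorem 1 therefore applies, with constants $t_1,c$ independent of $T$ and $\rho$.

If $\rho$ is sparse, the domain of $p$ lies in at most $2^n$ subspaces of dimension at most $\beta'n$. Lemma 1 then gives $\omega\ge a\omega_0/2$ for large $n$, and we put $\kappa=c\,a^2\omega_0^2/4$. Otherwise we put $\kappa=0$.

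By (18) and (19), the conclusions of Theorem 1 hold w.o.p. under $\mathbb P$ as well. Since $\theta D<1$, (19) gives $\|S_{1/d}(w)-S_\theta(u)\|\le C\varepsilon_T$. It also gives $|w\cdot x-u\cdot P_Q^\perp x|\le R\varepsilon_T$ for $|x|\le R$.

Use Theorem 1 with tolerance $\varepsilon/4$. Let $x_0$ attain the minimum defining $p$ at the point supplied by Theorem 1(b). Then (16) yields (b) for any $t_0\le t_1/2$, once $T$ is large in terms of $\varepsilon$.

For (a), note that $w\cdot\bar x=|w|^2$. Hence on the slab
$$|\bar x-x|^2\ge2w\cdot(\bar x-x)-|w|^2\ge|w|^2-2t_0.$$
Taking $t_0\le\eta/8$, this exceeds $D_\star-\eta$ with a fixed margin, by (14) and (19).

Finally, (6) transfers both statements to the deterministic signal, with $\Pi^{-1}w$ in place of $w$ and an arbitrarily small increase of $\varepsilon$. ∎

**Remark.** Even when $\kappa=0$, and for all small $\varepsilon$, no point within distance $t_0/4$ of $x_0$ improves the objective by more than $\varepsilon$. The radius depends on neither $\varepsilon$ nor $\rho$. For a uniformly strongly convex penalty this forces the global minimizer into the slab, in agreement with [6]. Strictness cannot hold for all penalties: for $\alpha<1$, the unpenalized objective vanishes on an affine subspace.

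### 4.1 The objective as a function of the overlap

The well in Theorem 2 lies in the direction $w$. The curve $\xi_1$ minimizes over all points with a given overlap with $\bar x$, so points outside the slab could hide the well. The next condition guarantees a barrier on $\xi_1$ itself.

**Theorem 3.** *Assume (1), (S) and $\beta<\alpha$. Suppose*
$$\sqrt{1-\operatorname{mmse}\Big(\frac{\alpha}{1+\sigma^2-2c_1}\Big)}<c_0<c_1<\frac{1+\sigma^2}2. \tag{21}$$
*Then there is $\delta>0$ such that w.o.p. $\ \xi_1(c_1,1)\ge\min_{|c|\le c_0}\xi_1(c,1)+\delta$.*

*Proof.* We use thick slices of mesh $\Delta$, so by (6) we may take the signal iid. Let $\mathcal X$ be the set of $k$-sparse unit vectors and $\mathcal X_c$ its slice at overlap $c$ with $\bar x$. Given $\bar x$, let $M_c$ be the function $M$ for the constraint $\mathcal X_c$. Empty slices are ignored.

Put $b(c)^2=1+\sigma^2-2c$. On $\{\bar x\cdot x=c\}$ the rows of $y-Ax$ have covariance $\sigma^2+|\bar x|^2-2c+x\cdot x'$. Hence w.o.p., for all grid points $c\le c_1$,
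$$\min_{\mathcal X_c}H=M_c(b(c))+O(\Delta).$$

Let $b=b(c_1)$ and $G'=G-z\bar x^T/b$. Let $x^*$ minimize $|(b+c_1/b)z+G'x|^2/n$ over $\mathcal X$, with minimum $F^*$. At overlap $c$, the vector inside the norm equals $(b+(c_1-c)/b)z+Gx$. Taking $c=c_1$ gives $F^*\le M_{c_1}(b)+O(\Delta)$.

The pair $(z,G')$ depends on $\bar x$ only through a scalar channel with parameter $|z|^2/(nb^2)\approx\alpha/b^2$. By (7) and (21), $|\bar x\cdot x^*|$ is w.o.p. smaller than $c_0$ by a fixed margin. If $x^*\in\mathcal X_c$, then
$$F^*\ge M_c\big(b+(c_1-c)/b\big)-O(\Delta),\qquad\big(b+(c_1-c)/b\big)^2=b(c)^2+(c_1-c)^2/b^2.$$
Lemmas 1 and 2 give $M_{c_1}(b)\ge M_c(b(c))+\delta'-O(\Delta)$, with $\delta'>0$ independent of $\Delta$. Take $\Delta$ small. Since $H$ is bounded on $\mathcal X$ w.o.p., the gap passes to square roots. ∎

Suppose (21) holds at $\sigma=0$. Then it holds for all small $\sigma$, and (5) also gives $\xi_1(1,1)<\xi_1(c_1,1)$. The curve thus has a local minimum on each side of $c_1$.

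### 4.2 Algorithmic implications

Let $\mathcal X$ be either the set of all $k$-sparse vectors or the set of $k$-sparse unit vectors. Call a move from $x$ to $x'$ in $\mathcal X$ *$\delta$-local* if $|x-x'|\le\delta$. In the first case we also allow any move that brings at most $\delta n$ new indices into the support, with arbitrary new coefficients.

**Corollary 1.** *Assume (1), (S) and $\beta<\alpha$. For every $\eta>0$ there is $\delta>0$ such that w.o.p. some $x_0\in\mathcal X$ has the following property. Every sequence of $\delta$-local moves from $x_0$ along which $H\le H(x_0)+\delta$ satisfies $|x-\bar x|^2\ge D_\star-\eta$ at all times.*

*In particular, if $\beta<\alpha<\alpha_\star$, there are $C,c>0$ independent of $\sigma$ such that w.o.p. ML decoding has RMSE at most $C$, while these sequences keep RMSE at least $c/\sigma$.*

*Proof.* By (5) there is $R\ge1$ such that w.o.p. all $k$-sparse $x$ with $H(x)\le H(0)+2$ have $|x|\le R$. Apply Theorem 2 to the constraint $\mathcal X\cap\{|x|\le R\}$, with $\varepsilon<\min(1,t_0/2,\kappa t_0^2/8)$. In the first case the origin lies in the slab, so $H(x_0)\le H(0)+1$. For $\delta\le1$ the sequence therefore stays in the ball in both cases. By (20),
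$$H(x)\ge H(x_0)+\kappa t_0^2/8\qquad\text{when }t_0/2\le|w\cdot x|\le t_0. \tag{22}$$

Consider a move that exchanges support elements. By convexity, $H\le H(x_0)+\delta$ on the segment joining its endpoints. Points of this segment are $(k+\delta n)$-sparse. Keeping their $k$ largest entries moves them by at most $R\sqrt{\delta n/k}$.

Every allowed sequence can thus be refined to one in $\mathcal X\cap\{|x|\le R\}$ with steps $O(\sqrt\delta)$ and with $H\le H(x_0)+O(\sqrt\delta)$. For small $\delta$ it can neither enter nor jump over the region in (22). Theorem 2(a) gives the error bound. The last assertion follows from (4) and (5), with $\eta=D_0/2$. ∎

There is no restriction on the running time or on how moves are selected. The corollary covers Algorithm 1 of [1] with ordinary least-squares refits, and exhaustive search over all exchanges of $\delta n$ indices. For refits on the unit sphere, as used in [1], it covers the steps of Euclidean length at most $\delta$.

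### 4.3 Different types of signal

**Gaussian signals.** Here $\alpha_\star>\beta$ for every $\beta\in(0,1)$, so the gap in Corollary 1 is never empty. To see this, let $I(s)$ be the mutual information of the scalar channel. Conditioning on whether $X=0$ gives, as $s\to\infty$,
$$I(s)=\tfrac\beta2\log(s/\beta)-\beta\log\beta-(1-\beta)\log(1-\beta)+o(1).$$
On the other hand, $I'(s)=\operatorname{mmse}(s)/2$ and $\operatorname{mmse}(s)\le1/(1+s)$ [21]. If $\alpha_\star\le\beta$, then for large $s$
$$I(s)\le\frac12\int_0^s\min\Big(\frac1{1+r},\frac\beta r\Big)dr=\tfrac\beta2\log(s/\beta)-\tfrac{1-\beta}2\log(1-\beta),$$
which is a contradiction.

At $\beta=0.4$, the numerical value of $\alpha_\star$ is about $0.59$ [5], as is the dPT computed in [1]. Corollary 1 proves one direction of this agreement. The other direction remains numerical.

**Binary signals.** Let $X=\pm\beta^{-1/2}$ with probability $\beta/2$ each, and $X=0$ otherwise. Fix $\varepsilon\in(0,1)$ and take $s=\beta\mu^2$ with $\mu^2=(2-\varepsilon)\log(1/\beta)$. With $Y=\sqrt sX+Z$,
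$$1-\operatorname{mmse}(s)\le\mathbb E\big[\mathbb P(X\ne0\mid Y)\,\big|\,X\ne0\big]\le\mathbb E\min\Big(1,\frac{\beta^{\varepsilon/2}e^{\mu|Z|}}{1-\beta}\Big).$$
The right side tends to zero as $\beta\to0$. Hence
$$\alpha_\star\ge(2-o(1))\,\beta\log(1/\beta). \tag{23}$$
The same estimate verifies (21), with $c_1=\varepsilon/8$, whenever $\beta$ is small and $\alpha\le(2-\varepsilon)\beta\log(1/\beta)$. So (23) also bounds the transition read from the curve $\xi_1$ at small noise.

The $\ell_1$ phase transition is $(2+o(1))\beta\log(1/\beta)$ [2]. Any advantage of $\ell_0$ descent over $\ell_1$ at small $\alpha$, such as the one observed in [1], must therefore vanish to leading order.

As a statement about all penalties, (23) is asymptotically exact. Above the $\ell_1$ transition, $|A(x-\bar x)|\ge c\sqrt n\,|x-\bar x|$ with high probability on the convex set $\{\|x\|_1\le\|\bar x\|_1,\ |x|\le1\}$ [3]. From any point of this set with $|x-\bar x|\ge C\sigma$, a short step of fixed length towards $\bar x$ lowers $H$ by a non-vanishing amount.

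## 5 Practical algorithmic aspects

Simulated annealing is suggested in [1] as a refinement of plain descent. Because Theorem 2 allows arbitrary penalties, it also gives a barrier at every fixed temperature.

Let $\mu$ be a probability measure on the $k$-sparse vectors of norm at most $R$, invariant under signed permutations. For $\lambda>0$ let $\mu_\lambda(dx)\propto e^{-\lambda nH(x)}\mu(dx)$.

**Corollary 2.** *Assume (1), (S) and $\beta<\alpha$. Take $t_0,\kappa,w$ from Theorem 2, with $\varepsilon<\min(t_0/2,\kappa t_0^2/16)$. Put $B_0=\{|w\cdot x|<t_0/2\}$ and $B_1=\{t_0/2\le|w\cdot x|\le t_0\}$. For every fixed $\lambda>0$, w.o.p. $\mu_\lambda(B_0)>0$ and*
$$\mu_\lambda(B_1)\le e^{-\lambda\kappa t_0^2n/8}\,\mu_\lambda(B_0).$$
*Consider any Markov chain that preserves $\mu_\lambda$, has steps of length at most $t_0/4$, and starts from $\mu_\lambda(\cdot\mid B_0)$. It reaches squared error below $D_\star-\eta$ within $N$ steps with probability at most $Ne^{-\lambda\kappa t_0^2n/8}$.*

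*Proof.* We use the Gumbel-max representation. Let $x_1,x_2,\dots$ be independent samples from $\mu$, and let $E_1<E_2<\cdots$ be the arrival times of an independent unit Poisson process. Define
$$\rho(x)=\min\{(\lambda n)^{-1}\log E_j:\ x_j=x\},$$
with $\min\emptyset=+\infty$. Its sublevel sets are finite, so it is a symmetric sparse penalty.

Condition on the data and $w$. For a Borel set $B$, the points $E_je^{\lambda nH(x_j)}$ with $x_j\in B$ form a Poisson process of rate $Z(B)=\int_Be^{-\lambda nH}d\mu$. If $Z(B)>0$, its first point is a standard exponential variable divided by $Z(B)$. Therefore
$$\min_BH_\rho\approx-(\lambda n)^{-1}\log Z(B).$$
Applying (20) to $B_0$ and $B_1$ proves the first assertion.

To leave $B_0$, the chain must visit $B_1$. By stationarity, the probability of this at any given step is at most $\mu_\lambda(B_1)/\mu_\lambda(B_0)$. A union bound and Theorem 2(a) finish the proof. ∎

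## 6 Conclusion

We proved that the $\ell_0$ ML objective has a well of non-vanishing width and depth whose points are, up to an arbitrarily small loss, no more accurate than Bayes-optimal AMP. The region $\beta<\alpha<\alpha_\star$ therefore belongs, at small noise, to the phase in which ML decoding succeeds and descent can fail. The proof needs no formula for the optimal value and no assumption about lifting. It applies to every symmetric sparse penalty and at every temperature, and in non-strict form to every symmetric penalty.

Two questions remain open. One is the exact dPT of the $\ell_0$ objective, which can lie above $\alpha_\star$. The other is whether, at each fixed sparsity, some penalty has no large-error well for all $\alpha>\alpha_\star$.
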